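# A Short Proof of Consistency for Changepoint Detection in the Presence of Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Changepoint estimates can be protected against outliers by capping the squared-error loss at a constant, which gives the biweight loss. Fearnhead and Rigaill proved that minimising a penalised cost with this loss recovers the number of changes, and locates each to within $O(\log n)$ observations, with probability tending to one. We give a short, self-contained proof of their theorem. Its only probabilistic step is Hoeffding's inequality for binomial counts, with a union bound. An integration by parts turns this into a lower bound on the cost of any segment, and one comparison with the true signal then gives every part of the theorem. The argument needs only the first of the two original conditions on the noise, and it yields a finite-sample bound with explicit constants.

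## 1 Introduction

A common way to find changes in the level of a series is to fit a step function, paying a loss for each residual and a penalty for each step. Under squared-error loss, one extreme observation is enough to create spurious steps. Fearnhead and Rigaill (2019) therefore advocate the bounded biweight loss. Their main statistical result (Theorem 2.3 of the arXiv version) is that the resulting estimator is consistent, without any moment assumption on the noise.

The difficulty in proving this is that the loss is not convex and the fitted level of a segment has no closed form. The cost must be controlled for all levels on the real line at once. Moreover, to allow a penalty of order $\log n$, the control must tighten as the level approaches the true one. The original proof treats small and large errors in the level separately, with an extra condition on the noise for the large ones. It does so twice: once for stretches of data with no change, and once for stretches containing a change.

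Our approach is to control the empirical distribution function of the noise instead, since it involves neither the loss nor the level. The random part of the excess cost of a segment is an integral of the centred empirical distribution function against an explicit weight. When the level is wrong by $\theta$, the $L^1$ norm of the weight is of order $\min\{|\theta|,1\}$, so a single bound serves for small and large errors alike. What remains is the standard argument for least squares. The individual tools are classical, and we give their sources in Section 2.2.

Section 2 states the theorem and Section 3 comments on its scope. The complete proof is in Appendix A.

## 2 Model Definition

We observe
$$Y_t=f_t+Z_t,\qquad t=1,\ldots,n,$$
where $Z_1,Z_2,\ldots$ are IID with distribution function $F$. The signal has $k_0$ changepoints $0=\tau_0<\tau_1<\cdots<\tau_{k_0}<\tau_{k_0+1}=n$, and $f_t=\mu_i$ for $\tau_i<t\le\tau_{i+1}$, where $\mu_i\ne\mu_{i-1}$.

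Fix $K>0$ and write the biweight loss of a residual $z$ as
$$\gamma(z)=\min\{z^2,K^2\}.\tag{1}$$
Given a penalty $\beta_n>0$, a segmentation $0=s_0<s_1<\cdots<s_k<s_{k+1}=n$ has penalised cost
$$Q(s_{1:k})=\sum_{j=0}^{k}\Bigg\{\min_{\theta\in\mathbb R}\sum_{t=s_j+1}^{s_{j+1}}\gamma(Y_t-\theta)+\beta_n\Bigg\}.\tag{2}$$
Each inner minimum is attained, because the sum is continuous in $\theta$ and constant outside a bounded interval. Let $\hat\tau_1<\cdots<\hat\tau_{\hat k_n}$ be any minimiser of (2), over all $k\geq 0$ and all locations.

### 2.1 Consistency under Biweight Loss

In the asymptotic setting of Fearnhead and Rigaill (2019), $k_0$ and the levels $\mu_i$ are fixed, and $\tau_i=\lfloor nu_i\rfloor$ for fixed $0<u_1<\cdots<u_{k_0}<1$.

They impose two conditions on the noise. With $M(\theta)=\mathrm E\{\gamma(Z_1-\theta)\}$, the first is that for some $c_1,c_2>0$,
$$M(\theta)\ge M(0)+\min\{c_1\theta^2,c_2\}\qquad\text{for all }\theta\in\mathbb R.\tag{3}$$
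With $p=\Pr(|Z_1|>K)$ and $\sigma^2=\mathrm E(Z_1^2\mid |Z_1|\le K)$, the second is
$$K^2(1-2p)-(1-p)\sigma^2>0.\tag{4}$$

We use only (3). Define
$$c=\tfrac12\min\Big\{c_1,\frac{c_2}{K^2}\Big\},\qquad 
\delta=\min_{1\le i\le k_0}\gamma\Big(\frac{\mu_i-\mu_{i-1}}2\Big),\qquad 
\ell_n=\min_{0\le i\le k_0}(\tau_{i+1}-\tau_i).$$
Thus $\delta>0$ measures the smallest change, and $\ell_n$ is the length of the shortest segment.

**Theorem 2.1.** *Suppose that (3) holds, and put*
$$C_1=\frac{288(k_0+1)K^2}{c},\qquad C_2=\frac{144(2k_0+1)K^2}{c^2\delta}.$$
*If $n\ge2$ and*
$$C_1\log n<\beta_n\le\frac{c\,\delta\,\ell_n}{2(k_0+1)},\tag{5}$$
*then*
$$\Pr\Big[\hat k_n=k_0\ \text{ and }\ \max_{1\le i\le k_0}\ \min_{1\le j\le\hat k_n}|\tau_i-\hat\tau_j|\le C_2\log n\Big]\ge1-\frac1n.$$
*In particular, in the asymptotic setting above, this probability tends to 1 whenever $\beta_n>C_1\log n$ and $\beta_n=o(n)$.*

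When $k_0=0$, the upper bound in (5) and the statement about locations are omitted.

The last sentence of the theorem is the result of Fearnhead and Rigaill, with condition (4) removed. It follows from the finite-sample bound: $\ell_n$ grows linearly in $n$, so $\beta_n=o(n)$ gives the upper bound in (5) for all large $n$.

Condition (4) is not implied by (3), so removing it strengthens the result. For example, let the noise have a symmetric, continuously differentiable density $g$ with $g'(x)<0$ for $x>0$, as Gaussian and Student-$t$ noise do. Then $M$ is even, and for $\theta>0$,
$$M'(\theta)=\int_0^K2x\{g(\theta-x)-g(\theta+x)\}\,dx>0,\qquad M''(0)=-4\int_0^Kxg'(x)\,dx>0.$$
Hence (3) holds for every $K>0$. By contrast, (4) fails once $K$ is small enough that $p\ge1/2$.

### 2.2 Alternative Consistency Arguments

The only earlier proof of this theorem that we know of is the original one. It applies Bennett's inequality four times and covers a range of levels by a grid twice. It then introduces three high-probability events, and excludes three kinds of bad segmentation, each by its own comparison of costs. Our proof uses one event and one comparison. It keeps two devices from the original: cutting the data at both the true and the estimated changepoints, and examining a window around each true change.

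Zheng et al. (2022) give a general framework that reduces consistency of penalised cost methods to probability bounds for data with no change or one change. They verify those bounds in Gaussian models; for the biweight loss, the bounds would still have to be proved.

For least squares, it is standard to compare the minimiser with the true signal while bounding the noise over all intervals (see Boysen et al., 2009). The step from the error of a fitted signal to the accuracy of its changepoints is the idea behind Theorem 8 of Lin et al. (2016). Our integration by parts is the one behind Koksma's inequality (Kuipers and Niederreiter, 1974, Chapter 2), and Boos and Serfling (1980) used the Kolmogorov distance to analyse M-estimators. Uniform bounds on empirical distribution functions have also been used for other changepoint procedures (Madrid Padilla et al., 2019; Fryzlewicz, 2021). Our contribution is the observation, in Lemma A.2, that such a bound is all the least-squares argument needs in order to work for the biweight loss.

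## 3 Discussion

The finite-sample bound does not require a fixed signal. The number of changes may grow with $n$, and their sizes may shrink, provided (5) holds; $C_1$ and $C_2$ then vary with $n$ as their formulae indicate. The constants are conservative and are not meant as practical choices of penalty. As in the original proof, $C_1$ depends on $k_0$.

The form of the loss matters only through (3) and the $L^1$ bound (8) below. Suppose that a loss $\rho$ is absolutely continuous, and that $\rho'$ is integrable with finite total variation $V$. Then
$$\int|\rho'(x)-\rho'(x-\theta)|\,dx\le\min\{V|\theta|,\,2\|\rho'\|_1\},$$
which is (8) with a different constant. The same proof therefore applies to $\rho$, provided its expected loss satisfies (3) and the segment minima are attained.

## References

Boos, D. D. and Serfling, R. J. (1980). A note on differentials and the CLT and LIL for statistical functions, with application to M-estimates. *Annals of Statistics*, 8:618–624.

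Boysen, L., Kempe, A., Liebscher, V., Munk, A. and Wittich, O. (2009). Consistencies and rates of convergence of jump-penalized least squares estimators. *Annals of Statistics*, 37:157–183.

Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Annals of Mathematical Statistics*, 27:642–669.

Fearnhead, P. and Rigaill, G. (2019). Changepoint detection in the presence of outliers. *Journal of the American Statistical Association*, 114:169–183. arXiv:1609.07363.

Fryzlewicz, P. (2021). Robust Narrowest Significance Pursuit: inference for multiple change-points in the median. arXiv:2109.02487.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Kuipers, L. and Niederreiter, H. (1974). *Uniform Distribution of Sequences*. Wiley.

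Lin, K., Sharpnack, J., Rinaldo, A. and Tibshirani, R. J. (2016). Approximate recovery in changepoint problems, from $\ell_2$ estimation error rates. arXiv:1606.06746.

Madrid Padilla, O. H., Yu, Y., Wang, D. and Rinaldo, A. (2019). Optimal nonparametric change point detection and localization. arXiv:1905.10019.

Zheng, C., Eckley, I. A. and Fearnhead, P. (2022). Consistency of a range of penalised cost approaches for detecting multiple changepoints. *Electronic Journal of Statistics*, 16:4497–4546.

## Appendix A: Proof of Theorem 2.1

Throughout, $n\ge2$, and $I$ denotes a non-empty interval of integers in $\{1,\ldots,n\}$, with $|I|$ elements. Put
$$G_I(x)=\sum_{t\in I}\{\mathbf 1(Z_t\le x)-F(x)\},\qquad \lambda=\frac{144K^2\log n}{c}.$$
Let $E_n$ be the event that
$$|G_I(x)|\le3\sqrt{|I|\log n}\qquad\text{for all }I\text{ and all }x\in\mathbb R.$$

We use two lemmas, both proved after the theorem. The first is a weak form of the inequality of Dvoretzky et al. (1956), taken over all intervals. The second is deterministic.

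**Lemma A.1.** *For any $F$, $\Pr(E_n)\ge1-1/n$.*

**Lemma A.2.** *If (3) holds and $E_n$ occurs, then for all $I$ and all $\theta\in\mathbb R$,*
$$\sum_{t\in I}\{\gamma(Z_t-\theta)-\gamma(Z_t)\}\ge c|I|\gamma(\theta)-\lambda.$$

**Proof of Theorem 2.1.** By Lemma A.1, it is enough to show that the conclusions hold on $E_n$. We drop the subscript $n$ from $\hat k_n$, $\beta_n$ and $\ell_n$. Let $\hat f_t$ be the fitted level at time $t$, and set
$$e_t=\hat f_t-f_t,\qquad L=\sum_{t=1}^n\gamma(e_t).$$
The fitted signal has penalised cost no larger than that of the true signal, so
$$\sum_{t=1}^n\{\gamma(Z_t-e_t)-\gamma(Z_t)\}\le(k_0-\hat k)\beta.$$
The true and estimated changepoints together cut $\{1,\ldots,n\}$ into at most $\hat k+k_0+1$ intervals, and $e_t$ is constant on each. Applying Lemma A.2 to each interval shows that the left-hand side is at least $cL-(\hat k+k_0+1)\lambda$. Rearranging,
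$$cL+(\hat k-k_0)(\beta-\lambda)\le(2k_0+1)\lambda.\tag{6}$$
We read off the three conclusions from (6).

*Part 1: no extra changes.* The lower bound in (5) says that $\beta-\lambda>(2k_0+1)\lambda$. As $L\ge0$, inequality (6) forces $\hat k\le k_0$. This finishes the proof if $k_0=0$.

*Part 2: no missed changes.* For $1\le i\le k_0$, let $r_i$ be the distance from $\tau_i$ to the nearest estimated changepoint, with $r_i=\infty$ if there is none. Put $r=\min\{r_i,\ell\}$. On the window $\tau_i-r<t\le\tau_i+r$ the fit $\hat f_t$ is constant, while $f_t$ equals $\mu_{i-1}$ at $r$ points and $\mu_i$ at the other $r$. Any constant is at least $|\mu_i-\mu_{i-1}|/2$ away from one of these two levels, so
$$L\ge\delta\min\{r_i,\ell\}.\tag{7}$$
On the other hand, (6), (5) and $\hat k\ge0$ give
$$cL\le(2k_0+1)\lambda+k_0(\beta-\lambda)<(k_0+1)\beta\le c\delta\ell/2.$$
Hence $r_i<\ell/2$ for every $i$. The true changepoints are at least $\ell$ apart, so their nearest estimated changepoints are distinct. Thus $\hat k\ge k_0$.

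*Part 3: locations.* We now have $\hat k=k_0$ and $r_i<\ell$, so (7) and (6) give
$$r_i\le\frac L\delta\le\frac{(2k_0+1)\lambda}{c\delta}=C_2\log n.\qquad\Box$$

**Proof of Lemma A.1.** We may take $Z_t=\inf\{x:F(x)\ge U_t\}$, with the $U_t$ IID uniform on $(0,1)$. Then $G_I(x)=H_I(F(x))$, where
$$H_I(u)=\sum_{t\in I}\{\mathbf 1(U_t\le u)-u\}.$$
Hoeffding's (1963) inequality states that a binomial variable $B$ with $m$ trials satisfies $\Pr(|B-\mathrm EB|>v)\le2e^{-2v^2/m}$ for all $v>0$. So for fixed $I$ and $u$, the bound
$$|H_I(u)|\le\sqrt{2|I|\log n}$$
fails with probability at most $2n^{-4}$. There are fewer than $n^3/2$ pairs $(I,u)$ with $u\in\{1/n,\ldots,(n-1)/n\}$, so the bound holds for all of them with probability at least $1-1/n$. It is trivial at $u=0$ and $u=1$.

If $u$ lies between neighbouring grid points $a$ and $a+1/n$, then monotonicity of the counts gives $H_I(a)-1\le H_I(u)\le H_I(a+1/n)+1$. Since $\sqrt{2|I|\log n}+1\le3\sqrt{|I|\log n}$ for $n\ge2$, the lemma follows. $\Box$

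**Proof of Lemma A.2.** Let $\phi(x)=2x\,\mathbf 1(|x|<K)$, and define the weight $h(x)=\phi(x)-\phi(x-\theta)$.

Consider the intervals $(-K,K)$ and $(\theta-K,\theta+K)$, outside which $h$ vanishes. Their intersection has length at most $2K$, and there $|h|=2|\theta|$. Their symmetric difference has length at most $2|\theta|$, and there $|h|\le2K$. So $\int|h|\le8K|\theta|$. Also $\int|h|\le2\int|\phi|=4K^2$, and therefore
$$\int|h(x)|\,dx\le8K\min\{|\theta|,K\}=8K\sqrt{\gamma(\theta)}.\tag{8}$$

Since $\gamma(z)=K^2-\int_z^\infty\phi(x)\,dx$, we have
$$\gamma(z-\theta)-\gamma(z)=\int h(x)\,\mathbf 1(z\le x)\,dx.$$
Taking expectations at $z=Z_1$ gives $M(\theta)-M(0)=\int h(x)F(x)\,dx$, by Fubini's theorem. Hence
$$\sum_{t\in I}\{\gamma(Z_t-\theta)-\gamma(Z_t)\}=|I|\{M(\theta)-M(0)\}+\int h(x)G_I(x)\,dx.$$

Write $w=c|I|\gamma(\theta)$. By (3) and the definition of $c$, the first term on the right is at least $2w$. By (8) and the definition of $E_n$, the second has absolute value at most
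$$24K\sqrt{|I|\gamma(\theta)\log n}=2\sqrt{w\lambda}\le w+\lambda.$$
The sum is therefore at least $w-\lambda$. $\Box$
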